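\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\bs}{\boldsymbol}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Ev}{\mathcal E}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\dd}{\,\mathrm d}

\title{Causal discovery in heavy-tailed dynamic networks:\\ scalings measure graph distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most methods for causal discovery from extremes assume a static structural equation model, yet they are applied to systems that evolve in time. We study networks in continuous time driven by shocks with tail index $\alpha>1$. The interactions are positive, but may be nonlinear, time-varying and random. Feedback and any number of hidden nodes are allowed, and each observed variable is recorded with error on an unknown monotone scale. We show that, for simultaneous standardised observations, the squared scaling of $\max(Y_j,aY_i)$ exceeds $a^2$ by a term of exact order $a^{-2/(\alpha D)}$, where $D$ is the length of the shortest directed path from $j$ to $i$. Bivariate extremes therefore separate direct from indirect causes and count the hidden nodes in between, without time stamps and without any genericity condition. A rank statistic recovers all distances up to $m$ among $d$ nodes from one dependent record whose length is of order
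$w^{-\{1+\alpha(m+1)\}/(1-\alpha/\beta)}\log d$,
where $w$ is the smallest path strength and $\beta$ is the tail index of the errors. We prove that no method can succeed with a record of smaller order. When all nodes are observed, the graph is also identified for interactions of either sign.

\medskip\noindent
{\em AMS 2020 Subject Classifications:} 60G70; 62C20; 62D20; 62G32; 62H22

\noindent
\textbf{Keywords:} causal discovery; feedback; heavy tails; hidden nodes; L\'evy process; minimax sample complexity; ranks
\end{abstract}

\section{Introduction and motivation}

A flood is a process: water enters a basin and then spreads through it over hours or days. Causal discovery for extremes has nevertheless been developed mainly for static models. A standard choice is the linear structural equation model with non-negative weights (LSEM+),
\begin{equation}\label{static}
X_i=\sum_{j\in{\rm pa}(i)}c_{ij}X_j+Z_i,\qquad i\in V,
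\end{equation}
with an acyclic graph and independent heavy-tailed innovations. Refining \citet{KK}, \citet{Krali} recovers a causal order of \eqref{static} from the scalings of rescaled maxima such as $\max(X_j,aX_i)$. That paper applies the method to daily river discharges, notes that such data are not independent replicates of \eqref{static}, and closes by asking whether angular measures of lower dimension could be used.

We ask what the same scalings reveal when the data come from a dynamic system. Consider
\begin{equation}\label{dyn}
\mathrm d\bs X(t)=B(t)\bs X(t)\dd t+\mathrm d\bs L(t),\qquad t\ge0,
\end{equation}
where $\bs L$ is a heavy-tailed input and $B_{ij}(t)$ is the rate at which node $j$ feeds node $i$. The rates need only stay between two fixed bounds. They may depend on the state, the season or a random environment, so the model is nonparametric. Some of the nodes are measured at times that may be arbitrarily far apart.

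The static criterion can then return the wrong order even with infinitely many data (Example~\ref{ex:reverse}). For large $a$, however, the scalings contain much more than an order. Node $j$ can be very large while its descendant $i$ is still moderate only if $j$ has just been hit by a shock. After a short time $\tau$, a shock has reached a node $D$ edges away with relative size of order $\tau^D$. The ratio $X_i/X_j$ therefore stays below $r$ for a time of order $r^{1/D}$, and the chance that a measurement falls in this window is proportional to its length. So the frequency of lopsided extremes records the distance $D$, even if no shock is ever seen to travel.

We turn this observation into four results.
\begin{enumerate}
\item Bivariate scalings determine $\alpha$ times the directed distance between any two observed nodes, in every network of the model (Theorem~\ref{th:dist}).
\item Their rank-based estimators obey matching upper and lower bounds in finite samples. One serially dependent record suffices, it need not be stationary, and the constants do not depend on the size of the network (Theorem~\ref{th:finite}).
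\item Thresholding these estimators attains the minimax sample complexity up to a constant factor, jointly in the dimension, the signal strength and the error probability (Theorem~\ref{th:minimax}).
\item For fully observed stationary networks, the graph remains identifiable when edges may be inhibitory (Theorem~\ref{th:signed}).
\end{enumerate}

Earlier work falls into two groups. In extremes, the causal tail coefficient of \citet{Gnecco} identifies ancestral relations in \eqref{static}, and \citet{BK} give its asymptotic theory. \citet{KDK} treat hidden nodes in max-linear models. Nonlinear static models are studied by \citet{EGR}, \citet{BFW}, \citet{RB} and \citet{Routh}. The closest idea to ours is that of \citet{BFW}, who orient a pair by asking whether its angular measure reaches an axis; we use the rate at which mass vanishes near the axis. All these models are static and acyclic. \citet{Bodik} treat time series, using lagged observations.

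The second group concerns snapshots of stationary processes. Linear Gaussian dynamics are studied by \citet{VH} and \citet{Dettling}, and with latent variables by \citet{VS}, while \citet{SD} consider nonparametric diffusions. The closest result is that of \citet{RH}. For \eqref{dyn} with constant $B$, a connected graph, all nodes observed and independent non-Gaussian inputs, they show that cumulants generically identify $B$ up to a scalar. Their target, the whole matrix, is larger than ours, and they do not need heavy tails. In exchange we need neither linearity, genericity, independent inputs, third moments nor known measurement scales, and we allow hidden nodes. We know of no published minimax result for learning a graph from snapshots of a nonlinear or partially observed system.

Section~\ref{sec:model} defines the model and Section~\ref{sec:scal} the scalings. Section~\ref{sec:learn} states the results, and Section~\ref{sec:concl} discusses their limits. Appendix~\ref{app:tail} develops the tail bounds, and Appendices~\ref{app:dist}--\ref{app:signed} prove the theorems.

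\section{Graphs and dynamic structural equation models}\label{sec:model}

\subsection{Vocabulary and notation}

Let $(V,E)$ be a finite directed graph without loops. Cycles are allowed, including those of length two. For $j\ne i$, the distance $D_{ji}\in\{1,2,\dots,\infty\}$ is the smallest number of edges in a directed path from $j$ to $i$. Thus $j$ is a parent of $i$ if $D_{ji}=1$, and an ancestor if $D_{ji}<\infty$. The observed nodes form a set $O\subseteq V$ of size $d\geq2$. Distances always refer to the whole graph, hidden nodes included.

Inequalities between vectors or matrices are entrywise, $\bs e_j$ is the $j$-th unit vector, and $1/\infty=0$.

\subsection{Networks with positive rates}

We work with a filtration $(\F_t)$. The input $\bs L$ in \eqref{dyn} is an $(\F_t)$-L\'evy process with non-decreasing components and L\'evy measure $\Pi$. The matrix process $B$ is progressively measurable and $\bs X(0)$ is $\F_0$-measurable. Fix sampling times with $t_0=0$ and $t_s-t_{s-1}\ge1$. The data are
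\begin{equation}\label{obs}
Y_i(s)=h_i\{X_i(t_s)+U_i(s)\},\qquad i\in O,\quad s=1,\dots,n,
\end{equation}
where the $h_i$ are unknown strictly increasing functions and the $U_i(s)$ are errors. Let $\alpha>1$, $\beta\in(\alpha,\infty]$ and $K\ge\max\{3,\alpha/(\alpha-1)\}$.

\medskip\noindent\textbf{Assumptions A:}
\begin{enumerate}
\item[(A1)] There are deterministic matrices with $\ul B\le B(t)\le\ol B$ for all $t$. For $j\neq i$, the entries $\ul B_{ij}$ and $\ol B_{ij}$ are positive if $j\to i$ and zero otherwise. The diagonal entries of $\ul B$ are at least $-K$, and the row sums of $\ol B$ are at most $-1/K$.
\item[(A2)] We have $\bs X(0)\ge\bs0$ and, for all $l\in V$ and $x\ge1$,
\[
\E L_l(1)\le K,\qquad \Pi\{\bs z:z_l>x\}\le Kx^{-\alpha},\qquad \P\{|X_l(0)|>x\}\le Kx^{-\alpha}.
\]
\item[(A3)] For $j\in O$ and $x\geq1$, $\ \Pi\{z\bs e_j:z>x\}\ge x^{-\alpha}/K$.
\item[(A4)] The error $U_i(s)$ is $\F_{t_s}$-measurable, and $\P\{|U_i(s)|>Kx\mid\F_{t_{s-1}}\}\le x^{-\beta}$ for $x>1$. For $\beta=\infty$ this means $|U_i(s)|\le K$.
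\end{enumerate}

Increasing $K$ weakens every assumption. The row-sum condition expresses stability: any stable matrix with non-negative off-diagonal entries satisfies it, for some $K$, after a change of units.

The components of $\bs L$ may be dependent, also in their extremes, as rainfall at nearby sites is. Assumption (A3) asks only that each observed node also receives some shocks of its own. A condition of this kind is unavoidable, for if a hidden node $l$ always equals $j$, then $l\to i$ cannot be told from $j\to i$. Assumption (A4) is a version of the lighter-tailed perturbation proposed by \citet[Section 1]{Krali}. The errors may depend on the signal and on each other.

\begin{example}\label{ex:models}
Equation \eqref{dyn} has the form commonly used for compartmental systems \citep{JS}. Subject to the bounds in (A1), it covers the following cases.
\begin{enumerate}
\item[(i)] \emph{Linear networks.} If $B$ is constant, then $\bs X$ is a L\'evy-driven Ornstein--Uhlenbeck process. Under a constant input, its equilibrium equations have the form \eqref{static}.
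\item[(ii)] \emph{Nonlinear networks.} Let $\mathrm d\bs X=f(t,\bs X)\dd t+\mathrm d\bs L$, where $f(t,\bs0)=\bs0$ and the Jacobian $\nabla f$ lies between $\ul B$ and $\ol B$. Take $B(t)=\int_0^1\nabla f\{t,v\bs X(t)\}\dd v$. Then $j\to i$ exactly when $f_i$ depends on $x_j$.
\item[(iii)] \emph{Max-linear inflows.} The inflow $\max_{j\in{\rm pa}(i)}b_{ij}X_j$ equals $\sum_jb_{ij}X_j$ times a factor between $1/|{\rm pa}(i)|$ and $1$.
\end{enumerate}
In general the graph records which node feeds which. A bounded modulation of a rate by other variables is allowed and does not count as an edge.
\end{example}

\subsection{Propagation of shocks along paths}

Let $\ul A$ and $\ol A$ be the off-diagonal parts of $\ul B$ and $\ol B$. If $D=D_{ji}<\infty$, the \emph{strength} of the pair $(j,i)$ is
\[
w_{ji}=(\ul A^{D})_{ij}>0 .
\]
This is the sum, over the shortest paths from $j$ to $i$, of the products of the minimal rates. For an edge it is $\ul B_{ij}$. We also use the linear envelope
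\[
\ol{\bs X}(t)=e^{t\ol B}\bs X(0)+\int_{(0,t]}e^{(t-v)\ol B}\dd\bs L(v).
\]

\begin{lemma}\label{le:path}
Under Assumptions A, let $i\ne j$, $D=D_{ji}$ and $0\le\tau\le1$.
\begin{enumerate}
\item[(i)] For all $t$, $\bs0\le\bs X(t)\le\ol{\bs X}(t)$. A jump of $L_j$ of size $z$ in $(t-1,t]$ forces $X_j(t)\ge e^{-K}z$.
\item[(ii)] If $D<\infty$, then $(e^{\tau\ol B})_{ij}\le e^K\tau^D$. If $D=\infty$, this entry is zero.
\item[(iii)] If $D<\infty$ and $t\geq1$, then
\[
X_i(t)\ge e^{-K}w_{ji}\frac{\tau^D}{D!}\inf_{t-\tau\le v\le t}X_j(v).
\]
\end{enumerate}
\end{lemma}

The short-time order $\tau^D$ of a matrix exponential is classical; see \citet{Keller} for graph Laplacians. What matters below is that both bounds hold path by path, whatever the rates do.

\section{Scalings of rescaled maxima}\label{sec:scal}

Let $\bs Y=\bs Y(s)$ be one observation, with continuous margins $F_i$, and standardise it to Fr\'echet(2) margins by $Y_i^*=\{-\log F_i(Y_i)\}^{-1/2}$. Following \citet{Krali}, put $M_{j,ai}=\max(Y_j^*,aY_i^*)$ for $a\ge1$. Its squared scaling and its \emph{excess} are
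\begin{equation}\label{psi}
\sigma^2_{M_{j,ai}}=\limsup_{x\to\infty}x^2\,\P(M_{j,ai}>x),\qquad
\psi_{ji}(a)=\sigma^2_{M_{j,ai}}-a^2 .
\end{equation}
Under multivariate regular variation the upper limit is a limit, and it is the usual integral against the bivariate angular measure. We do not assume regular variation, which can fail in Example~\ref{ex:models}(ii).

The excess is the limiting probability that $aY_i^*\le x$, given that $Y_j^*>x$. It has a simple estimator. Let $T_i(k)$ be the set of the $k$ indices $s\leq n$ at which $Y_i(s)$ is largest, with ties broken arbitrarily. For integers $k\le k'$ define
\begin{equation}\label{psihat}
\hat\psi_{ji}(k,k')=\frac{|T_j(k)\setminus T_i(k')|}{k}.
\end{equation}
This estimates $\psi_{ji}(a)$ at $a^2=k'/k$. It is the empirical stable tail dependence function \citep{DH} at $(1,a^2)$, minus $a^2$. It depends neither on the $h_i$ nor on the order of the observations.

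For two nodes, Algorithm 1 of \citet{Krali} ranks $j$ as the source if $\psi_{ij}(a)>\psi_{ji}(a)$, and that paper uses $a=1.3$. The rule is correct for the LSEM+. It does not carry over to dynamic data.

\begin{example}\label{ex:reverse}
Let $B$ be constant and let the inputs be independent, with L\'evy tails $\gamma_lx^{-2}$ for $x\geq1$. The stationary solution is regularly varying, and its exponent measure is the sum over $l$ of the images of $2\gamma_lz^{-3}\dd z\dd t$ under $(z,t)\mapsto ze^{tB}\bs e_l$ \citep{MS}. If the margins have unit scalings and $g(t)=e^{tB}$, it follows that
\[
\psi_{ji}(a)=\sum_l\gamma_l\int_0^\infty\{g_{jl}(t)^2-a^2g_{il}(t)^2\}_+\dd t .
\]
Take the graph $1\to2$ with $B_{11}=-1$, $B_{22}=-7$, $B_{21}=b=\sqrt{50.4}$, $\gamma_1=2$ and $\gamma_2=1.4$. Then $g_{11}=e^{-t}$, $g_{21}=b(e^{-t}-e^{-7t})/6$ and $g_{22}=e^{-7t}$, and both margins have unit scalings.

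Since $g_{21}^2\le1.4\,g_{11}^2$, we have $\psi_{21}(1.3)=\gamma_2/14=0.1$. Since $g_{21}\le bt\,g_{11}$,
\[
\psi_{12}(1.3)\ge2e^{-0.2}\int_0^{0.1}(1-100t^2)\dd t>0.109 .
\]
The static rule therefore ranks the downstream node as the source. Here that node responds quickly and has little inflow of its own, as one would expect for two nearby gauges.
\end{example}

\section{Structure learning}\label{sec:learn}

\subsection{Identification of distances}

In an LSEM+, the excess $\psi_{ji}(a)$ is zero for all large $a$ whenever $j$ is an ancestor of $i$, however far apart the two nodes are. In a dynamic network it decays as a power of $a$, and the power gives the distance.

\begin{theorem}\label{th:dist}
Let Assumptions A hold and let $\bs Y$ have continuous margins. There are $c,C>0$, depending only on $(\alpha,\beta,K)$, such that for all distinct $i,j\in O$ and all $a\ge1$, with $D=D_{ji}$,
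\[
c\,a^{-2/(\alpha D)}\le\psi_{ji}(a)\le CD\,w_{ji}^{-1/D}\,a^{-2/(\alpha D)}\qquad\text{if }D<\infty,
\]
and $c\le\psi_{ji}(a)\le1$ if $D=\infty$. The same bounds hold with the lower limit in \eqref{psi}. In particular,
\begin{equation}\label{exponent}
\lim_{a\to\infty}\frac{-\log\psi_{ji}(a)}{\log a^2}=\frac1{\alpha D_{ji}} .
\end{equation}
\end{theorem}

If $\alpha$ is known, \eqref{exponent} gives every distance between observed nodes. If at least one edge joins two observed nodes, then $\alpha$ need not be known, because the largest of the limits \eqref{exponent} is $1/\alpha$. In particular, when $O=V$, the bivariate copulas of a single observation determine the whole directed graph.

\begin{example}
Let $\alpha=2$ and $O=\{1,2,3\}$, and let the edges be
\[
1\rightleftarrows2,\qquad 2\to4\to3,\qquad 1\leftarrow5\to3 .
\]
Both $\psi_{12}(a)$ and $\psi_{21}(a)$ are of order $a^{-1}$, which reveals the feedback loop. Next, $\psi_{23}(a)$ is of order $a^{-1/2}$ and $\psi_{13}(a)$ is of order $a^{-1/3}$. So a shortest path from $2$ to $3$ has exactly one intermediate node, and this node is hidden. Finally, $\psi_{31}$ and $\psi_{32}$ stay bounded away from zero, so $3$ causes neither $1$ nor $2$. The hidden confounder $5$ changes none of these orders.
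\end{example}

\subsection{A consistent algorithm to estimate the graph}

The estimator \eqref{psihat} obeys the bounds of Theorem~\ref{th:dist} up to an explicit error. The next result needs no stationarity, no continuity of the margins and no second-order condition.

\begin{theorem}\label{th:finite}
Under Assumptions A there are $c_0>0$ and $C_0>1$, depending only on $(\alpha,\beta,K)$, with the following property. Let $0<\delta\le1/2$ and $C_0\log(d/\delta)\le k\le k'\le n/C_0$, and put
\[
r=(k/k')^{1/\alpha},\qquad \varepsilon=\frac{\log(d/\delta)+n(k'/n)^{\beta/\alpha}}{k}.
\]
With probability at least $1-\delta$, for all distinct $i,j\in O$, with $D=D_{ji}$,
\begin{equation}\label{twosided}
c_0\,r^{1/D}-C_0\varepsilon\ \le\ \hat\psi_{ji}(k,k')\ \le\ C_0D\,(r/w_{ji})^{1/D}+C_0\varepsilon ,
\end{equation}
where the upper bound applies if $D<\infty$.
\end{theorem}

This yields a consistent estimator that uses none of the constants of the model.

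\begin{corollary}\label{co:free}
Fix a model satisfying Assumptions A, let $k=\lfloor\sqrt n\rfloor$ and $k'=k\lceil\log n\rceil$, and put
\[
\hat e_{ji}=-\log\hat\psi_{ji}(k,k')/\log(k'/k).
\]
Then $\hat e_{ji}\to1/(\alpha D_{ji})$ in probability. If some edge joins two observed nodes, then, with probability tending to one, the edges within $O$ are exactly the pairs with $\hat e_{ji}>\frac34\max_{l\ne l'}\hat e_{ll'}$.
\end{corollary}

For the best sample size, the two thresholds must be matched to the signal. The next algorithm estimates the truncated distances $\min(D_{ji},m+1)$. For $m=1$ it estimates the edges. The constants $\theta,\theta'\in(0,1)$ depend only on $(\alpha,\beta,K,m)$ and are fixed in Appendix~\ref{app:minimax}.

\begin{algo}\label{alg}
\emph{Input:} the ranks of the data, a depth $m\geq1$ and a minimal strength $w\in(0,1]$.
\begin{enumerate}
\item For $q=1,\dots,m$, set $\kappa_q=1+\alpha(q+1)$ and
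\[
k_q'=\big\lfloor\theta'\,n\,w^{\alpha\kappa_q/(\beta-\alpha)}\big\rfloor,\qquad
k_q=\big\lfloor(\theta w^{q+1})^\alpha k_q'\big\rfloor .
\]
\item Accept the pair $(j,i)$ at level $q$ if $\hat\psi_{ji}(k_q,k'_q)\le\frac12c_0\,(k_q/k_q')^{1/\{\alpha(q+1)\}}$.
\item \emph{Output} for each pair the first level at which it is accepted, or $m+1$ if there is none.
\end{enumerate}
\end{algo}

\subsection{The minimax sample complexity}

Fix $(\alpha,\beta,K)$ and the sampling times. Let $\mathcal P(d,m,w)$ be the class of all models that satisfy Assumptions A, have $d$ observed nodes and any number of hidden nodes, and have $w_{ji}\ge w$ for every observed pair with $D_{ji}\le m$. Let $n^*(d,m,w,\delta)$ be the smallest $n$ for which some estimator returns $\min(D_{ji},m+1)$ for all observed pairs simultaneously, with probability at least $1-\delta$ under every model in the class.

\begin{theorem}\label{th:minimax}
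For every $m\ge1$ there are $c,C,w_0>0$, depending only on $(\alpha,\beta,K,m)$, such that for all $d\ge2$, $0<w\le w_0$ and $0<\delta\le1/10$,
\[
c\,w^{-\lambda}\log\frac d\delta\ \le\ n^*(d,m,w,\delta)\ \le\ C\,w^{-\lambda}\log\frac d\delta,
\qquad
\lambda=\frac{1+\alpha(m+1)}{1-\alpha/\beta}.
\]
Algorithm~\ref{alg} succeeds with probability at least $1-\delta$ whenever $n\ge Cw^{-\lambda}\log(d/\delta)$. The lower bound also applies to estimators that know the functions $h_i$ and the time of every observation.
\end{theorem}

Each part of the exponent has a meaning. A path of length $m$ and strength $w$ outruns a strong path of length $m+1$ only for a time of order $w$. The difference it makes has relative size $w^{m+1}$, so it shows above bounded errors only after a shock of size $w^{-(m+1)}$. An observation catches such a shock within that window with probability of order $w\cdot w^{\alpha(m+1)}$. The denominator of $\lambda$ is the price of unbounded errors. For $\alpha=2$ and bounded errors, recovering the edges takes of the order of $w^{-5}\log d$ observations.

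\begin{remark}
Over this class, nothing beyond a constant factor is gained from angular measures of dimension above two, from the bulk of the data, from raw magnitudes or from the time order. The optimal rule takes a large multiplier, with $a^2$ of order $w^{-\alpha(m+1)}$. It also uses the unprocessed record. Replacing each event by its componentwise peaks, as in the declustering of \citet{Asadi}, discards the early phase of the event, on which the rule relies.
\end{remark}

\subsection{Edges of either sign}

With inhibitory edges, $X_i$ can be small because its inflows cancel, and the pairwise argument breaks down. If all nodes are observed, cancellation can be ruled out by requiring the other nodes to be moderate too. For $\bs X=\bs X(t)$ and $0<r<1$ define
\[
Q_{ji}(r)=\limsup_{u\to\infty}\P\Big(|X_i|\le ru,\ \max_{l\ne i,j}|X_l|\le r^{1/4}u\ \Big|\ |X_j|>u\Big).
\]

\begin{theorem}\label{th:signed}
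Let $\bs X$ be a stationary solution of \eqref{dyn}, with $B$ bounded by a constant. Suppose that, for some $w>0$, each off-diagonal entry $B_{ij}(t)$ is identically zero, or always at least $w$, or always at most $-w$. Write $j\to i$ in the last two cases. Assume (A2), without the sign condition on $\bs X(0)$, and (A3) with $O=V$. Then
\[
\limsup_{r\downarrow0}\frac{Q_{ji}(r)}{r^{3/4}}<\infty\quad\text{if }j\to i,
\qquad
\liminf_{r\downarrow0}\frac{Q_{ji}(r)}{r^{1/2}}>0\quad\text{otherwise}.
\]
Hence the tail of the stationary law determines the graph.
\end{theorem}

\section{Conclusion}\label{sec:concl}

In a heavy-tailed network that evolves in time, the scalings of bivariate rescaled maxima measure directed distance. Nonlinearity, feedback, hidden nodes, common shocks and unknown measurement scales affect only the constants in this relation. A count of ranks exploits it with the smallest possible order of sample size.

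The results have limits. The observed nodes share one tail index $\alpha>1$, shocks arrive as jumps, and pure transport delays are not covered. Our constants are far from sharp, Algorithm~\ref{alg} uses the constants of the class, and the estimates $\hat e_{ji}$ of Corollary~\ref{co:free} converge slowly. We have made no numerical study. The lower bound uses a rate that depends on the past and an error that depends on the signal, so smaller models, such as linear networks with independent errors, may need fewer data. Theorem~\ref{th:signed} concerns identification only, and the sample complexity for signed networks remains open.

\begin{thebibliography}{99}

\bibitem[Asadi et~al.(2015)]{Asadi}
P.~Asadi, A.~C. Davison and S.~Engelke. Extremes on river networks. \emph{Annals of Applied Statistics}, 9:2023--2050, 2015.

\bibitem[Bai et~al.(2025)]{BFW}
S.~Bai, F.~Fang and T.~Wang. Structural causal models for extremes: an approach based on exponent measures. arXiv:2508.00223, 2025.

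\bibitem[Bodik et~al.(2024)]{Bodik}
J.~Bodik, M.~Palu\v{s} and Z.~Pawlas. Causality in extremes of time series. \emph{Extremes}, 27:67--121, 2024.

\bibitem[B\"ucher and Krali(2026)]{BK}
A.~B\"ucher and M.~Krali. Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225, 2026.

\bibitem[Dettling et~al.(2023)]{Dettling}
P.~Dettling, R.~Homs, C.~Am\'endola, M.~Drton and N.~R. Hansen. Identifiability in continuous Lyapunov models. \emph{SIAM Journal on Matrix Analysis and Applications}, 44:1799--1821, 2023.

\bibitem[Drees and Huang(1998)]{DH}
H.~Drees and X.~Huang. Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{Journal of Multivariate Analysis}, 64:25--46, 1998.

\bibitem[Engelke et~al.(2025)]{EGR}
S.~Engelke, N.~Gnecco and F.~R\"ottger. Extremes of structural causal models. arXiv:2503.06536, 2025.

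\bibitem[Gnecco et~al.(2021)]{Gnecco}
N.~Gnecco, N.~Meinshausen, J.~Peters and S.~Engelke. Causal discovery in heavy-tailed models. \emph{Annals of Statistics}, 49:1755--1778, 2021.

\bibitem[Jacquez and Simon(1993)]{JS}
J.~A. Jacquez and C.~P. Simon. Qualitative theory of compartmental systems. \emph{SIAM Review}, 35:43--79, 1993.

\bibitem[Keller et~al.(2016)]{Keller}
M.~Keller, D.~Lenz, F.~M\"unch, M.~Schmidt and A.~Telcs. Note on short-time behavior of semigroups associated to self-adjoint operators. \emph{Bulletin of the London Mathematical Society}, 48:935--944, 2016.

\bibitem[Kl\"uppelberg and Krali(2021)]{KK}
C.~Kl\"uppelberg and M.~Krali. Estimating an extreme Bayesian network via scalings. \emph{Journal of Multivariate Analysis}, 181:104672, 2021.

\bibitem[Krali(2025)]{Krali}
M.~Krali. Causal discovery in heavy-tailed linear structural equation models via scalings. arXiv:2502.13762, 2025.

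\bibitem[Krali et~al.(2023)]{KDK}
M.~Krali, A.~C. Davison and C.~Kl\"uppelberg. Heavy-tailed max-linear structural equation models in networks with hidden nodes. arXiv:2306.15356, 2023.

\bibitem[Moser and Stelzer(2011)]{MS}
M.~Moser and R.~Stelzer. Tail behavior of multivariate L\'evy-driven mixed moving average processes and supOU stochastic volatility models. \emph{Advances in Applied Probability}, 43:1109--1135, 2011.

\bibitem[Recke and Hansen(2026)]{RH}
C.~O. Recke and N.~R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.

\bibitem[Routh(2026)]{Routh}
V.~Routh. Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051, 2026.

\bibitem[Routh and Bai(2026)]{RB}
V.~Routh and S.~Bai. Heavy tailed homogeneous structural causal models. arXiv:2604.04118, 2026.

\bibitem[Schwank and Drton(2026)]{SD}
R.~Schwank and M.~Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.

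\bibitem[Tsybakov(2009)]{Tsy}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\bibitem[Varando and Hansen(2020)]{VH}
G.~Varando and N.~R. Hansen. Graphical continuous Lyapunov models. arXiv:2005.10483, 2020.

\bibitem[Vicente and Salehkaleybar(2026)]{VS}
A.~L.~G. Vicente and S.~Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.

\end{thebibliography}

\appendix

\section{Tail bounds for dynamic networks}\label{app:tail}

In Appendices~\ref{app:tail} and~\ref{app:dist}, Assumptions A hold. The letters $c$ and $C$ denote positive constants that depend only on $(\alpha,\beta,K)$ and may change from line to line.

\subsection{Pathwise bounds}

\begin{proof}[Proof of Lemma~\ref{le:path}]
Let $\Phi(t,v)$ be the transition matrix of $\dot{\bs x}=B(t)\bs x$, so that
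\begin{equation}\label{voc}
\bs X(t)=\Phi(t,0)\bs X(0)+\int_{(0,t]}\Phi(t,v)\dd\bs L(v).
\end{equation}
We have $0\le B(t)+KI\le\ol B+KI$. Comparing the Peano--Baker series of $e^{K(t-v)}\Phi(t,v)$ term by term gives
\[
e^{-K(t-v)}I\le\Phi(t,v)\le e^{(t-v)\ol B},
\]
which proves (i).

By (A1), the diagonal entries of $\ol B$ lie in $[-K,0)$ and the row sums of $\ol A$ are at most $K$. The same comparison gives $e^{\tau\ol B}\le e^{\tau\ol A}$. The entry $(\ol A^q)_{ij}$ is zero for $q<D$ and is at most $K^q$ for all $q$. Summing the exponential series proves (ii).

Since $B(v)+KI\ge\ul A$, $\bs X\ge\bs0$ and $\bs L$ is non-decreasing,
\[
\bs X(t)\ge\int_0^te^{-Kv}\ul A\bs X(t-v)\dd v .
\]
Applying this inequality $D$ times gives
\[
\bs X(t)\ge\int_0^te^{-Kv}\frac{v^{D-1}}{(D-1)!}\,\ul A^D\bs X(t-v)\dd v .
\]
Keep only the entry $(i,j)$ of $\ul A^D$ and the range $v\le\tau$ to obtain (iii).
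\end{proof}

\subsection{Exceedances of the input and of the envelope}

We treat probabilities and counts together. For a sequence of events $\Ev=(\Ev_s)_{s\le n}$, let $\#\Ev$ be the number that occur. For $\pi\geq0$ we write
\begin{align*}
\Ev\preceq\pi\quad&\text{if}\quad \max_s\P(\Ev_s)\le C\pi\quad\text{and}\quad \P\{\#\Ev>C(n\pi+\ell)\}\le Ce^{-\ell},\\
\Ev\succeq\pi\quad&\text{if}\quad \min_s\P(\Ev_s)\ge c\pi\quad\text{and}\quad \P\{\#\Ev<cn\pi-C\ell\}\le Ce^{-\ell},
\end{align*}
in both cases for all $\ell\ge1$. An expression such as $\{X_j>u\}$ stands for the sequence of these events at the sampling times.

Suppose that $(\G_s)$ is a filtration, $\Ev_s\in\G_{s+1}$ and $p_s=\P(\Ev_s\mid\G_s)$. Then each of the inequalities
\begin{equation}\label{chernoff}
\tfrac12\sum_sp_s-\ell\ \le\ \#\Ev\ \le\ 2\sum_sp_s+\ell
\end{equation}
fails with probability at most $e^{-\ell}$. Indeed, successive conditioning shows that $\exp\{\pm\#\Ev-(e^{\pm1}-1)\sum_sp_s\}$ has mean at most one, and Markov's inequality applies. In particular, (A4) gives
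\begin{equation}\label{error}
\{|U_i|>x\}\preceq x^{-\beta},\qquad x>K.
\end{equation}

The next lemma is a standard truncation bound of Fuk--Nagaev type.

\begin{lemma}\label{le:input}
For $l\in V$, $0<\tau\le1$ and $x\ge1$, we have $\P\{L_l(\tau)>x\}\le C\tau x^{-\alpha}$.
\end{lemma}

\begin{proof}
The bound $\Pi\{z_l>h\}\le Kh^{-\alpha}$ holds for all $h>0$, since for $h<1$ the left side is at most $\E L_l(1)/h$. Take $h=x/\alpha$. A jump larger than $h$ occurs by time $\tau$ with probability at most $C\tau x^{-\alpha}$.

Let $L'$ be $L_l$ with these jumps removed. By convexity, $\E e^{bL'(\tau)}\le\exp\{\tau K(e^{bh}-1)/h\}$ for $b>0$. Choosing $e^{bh}=1+x/(\tau K)$ gives
\[
\P\{L'(\tau)>x\}\le(eK\tau/x)^{\alpha}\le C\tau x^{-\alpha}.\qedhere
\]
\end{proof}

Put $\bs Z(s)=e^K(I+\ol A)\ol{\bs X}(t_s)$. For $t_s-1\le v\le t_s$ we have $\ol{\bs X}(t_s)\ge e^{-K}\ol{\bs X}(v)$. Hence
\begin{equation}\label{Zdom}
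\ol{\bs X}(v)\le\bs Z(s)\quad\text{and}\quad\ol A\bs X(v)\le\bs Z(s),\qquad t_s-1\le v\le t_s.
\end{equation}

\begin{lemma}\label{le:env}
For $i\in V$ and $x>0$, we have $\{Z_i>x\}\preceq x^{-\alpha}$.
\end{lemma}

\begin{proof}
Suppose that non-negative variables $\zeta_l$ satisfy $\P(\zeta_l>x)\le Cx^{-\alpha}$ for all $x>0$, and that weights $\omega_l\ge0$ sum to at most one. Whatever the dependence among the $\zeta_l$,
\begin{equation}\label{convex}
\P\Big(\sum_l\omega_l\zeta_l>2x\Big)\le\frac1x\sum_l\omega_l\E(\zeta_l-x)_+\le\frac{C}{\alpha-1}x^{-\alpha}.
\end{equation}
This is why the size of the network plays no role.

The vectors $\bs\xi(0)=\bs X(0)$ and $\bs\xi(q)=\int_{(t_{q-1},t_q]}e^{(t_q-v)\ol B}\dd\bs L(v)$, $q\geq1$, are independent, and
\[
\bs Z(s)=\sum_{q=0}^s\bs Z(s,q),\qquad \bs Z(s,q)=e^K(I+\ol A)e^{(t_s-t_q)\ol B}\bs\xi(q).
\]
The matrix $e^{t\ol B}$ is non-negative, and by (A1) its row sums are at most $e^{-t/K}$. For $q\geq1$, split $(t_{q-1},t_q]$ into intervals of length at most one, with endpoints $t_q,t_q-1,\dots$. On the interval that ends at $t_q-h$, the integrand defining $\bs\xi(q)$ is at most $e^{h\ol B}e^{\ol A}$, whose row sums are at most $e^{K-h/K}$. Lemma~\ref{le:input} and \eqref{convex} thus give $\P\{\xi_l(q)>x\}\le Cx^{-\alpha}$ for all $l$ and $x>0$. For $q=0$ the same bound holds by (A2).

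Let $\gamma=e^{-1/(4K)}$ and $\eta_q=\sum_{s=q}^n\gamma^{-2(s-q)}Z_i(s,q)$. As $t_s-t_q\ge s-q$, this is a non-negative combination of the components of $\bs\xi(q)$ with total weight at most $C$. So the $\eta_q$ are independent, $\P(\eta_q>x)\le Cx^{-\alpha}$ by \eqref{convex}, and
\[
Z_i(s)\le\sum_{q\le s}\gamma^{2(s-q)}\eta_q .
\]
Consequently, $Z_i(s)>x$ implies $\eta_q>(1-\gamma)\gamma^{-(s-q)}x$ for some $q\le s$. A union bound gives $\P\{Z_i(s)>x\}\le Cx^{-\alpha}$.

It also follows that $\#\{Z_i>x\}\le\sum_{q=0}^nH_q$, where $H_q$ is the number of integers $h\ge0$ with $\eta_q>(1-\gamma)\gamma^{-h}x$. The $H_q$ are independent and $\P(H_q>h)\le Cx^{-\alpha}\gamma^h$. Hence $\E\gamma^{-H_q/2}\le1+Cx^{-\alpha}$, and Markov's inequality gives
\[
\P\Big[\sum_qH_q>8K\{C(n+1)x^{-\alpha}+\ell\}\Big]\le e^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Lopsided extremes}

\begin{proposition}\label{pr:corner}
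There is $y_0\ge4$, depending only on $(\alpha,K)$, such that the following hold for distinct $i,j\in O$, $D=D_{ji}$ and $u\ge y_0$.
\begin{enumerate}
\item[(i)] $\{X_j>u\}\preceq u^{-\alpha}$ and $\{X_j>u\}\succeq u^{-\alpha}$.
\item[(ii)] If $D<\infty$ and $y>0$, then $\{X_j>u,\,X_i\le y\}\preceq D\{y/(w_{ji}u)\}^{1/D}u^{-\alpha}$.
\item[(iii)] If $y_0\le y\le u$, then $\{X_j>u,\,X_i\le y\}\succeq(y/u)^{1/D}u^{-\alpha}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The upper bound in (i) follows from \eqref{Zdom} and Lemma~\ref{le:env}. The lower bound follows from (iii) with $y=u$.

\emph{Proof of (ii).} Put
\[
\tau=\Big(\frac{4e^KD!\,y}{w_{ji}u}\Big)^{1/D}\le4e^KD\Big(\frac{y}{w_{ji}u}\Big)^{1/D}.
\]
If $\tau>1$, the claim follows from the upper bound in (i). So let $\tau\le1$, and suppose that $X_j(t_s)>u$ and $X_i(t_s)\le y$.

If $X_j\ge u/2$ throughout $[t_s-\tau,t_s]$, then Lemma~\ref{le:path}(iii) gives $X_i(t_s)\ge2y$, which is false. Thus $X_j$ rises by more than $u/2$ between some time in this window and $t_s$. As $B_{jj}\le0$, the drift of $X_j$ in the window is at most $(\ol A\bs X)_j\le Z_j(s)$. Hence
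\[
L_j(t_s)-L_j(t_s-\tau)>u/4\qquad\text{or}\qquad Z_j(s)>u/(4\tau).
\]
The events on the left are independent over $s$. By Lemma~\ref{le:input} and \eqref{chernoff}, their sequence is $\preceq\tau u^{-\alpha}$. By Lemma~\ref{le:env}, the sequence on the right is $\preceq\tau^\alpha u^{-\alpha}$. Since $\tau^\alpha\le\tau$, this proves (ii).

\emph{Proof of (iii).} Let $\Lambda=(2K^2)^{1/\alpha}$. By (A2) and (A3),
\begin{equation}\label{marked}
\frac{x^{-\alpha}}{2K}\le\Pi\{z\bs e_j:x<z\le\Lambda x\}\le K,\qquad x\ge1 .
\end{equation}
Call a jump of $\bs L$ \emph{marked} if it lies in this set for $x=e^Ku$. Put
\[
\tau=\Big(\frac{y}{2\Lambda e^{2K}u}\Big)^{1/D},
\]
so that $c(y/u)^{1/D}\le\tau\le1$. Let $J_s$ be the event that exactly one marked jump occurs in $(t_s-\tau,t_s]$. Its probability $\pi$ does not depend on $s$, and $\pi\ge c\tau u^{-\alpha}$ by \eqref{marked}.

Let $R_s$ be $\ol X_i(t_s)$ minus the contribution of the marked jumps in this window. On the event $\Ev_s=J_s\cap\{R_s\le y/2\}$, Lemma~\ref{le:path}(i) gives $X_j(t_s)>u$. By Lemma~\ref{le:path}(ii), the marked jump adds at most $e^K\tau^D\Lambda e^Ku=y/2$ to $\ol X_i(t_s)$ if $D<\infty$, and nothing if $D=\infty$. So $X_i(t_s)\le y$ on $\Ev_s$, and it suffices to show that $\Ev\succeq\pi$.

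Let $\G_s$ be generated by $\F_{t_s-\tau}$ and by the increments of $\bs L$ in the window with the marked jumps removed. Then $R_s$ is $\G_s$-measurable, $J_s$ is independent of $\G_s$, and $\G_s\subseteq\F_{t_s}\subseteq\G_{s+1}$. Thus $\Ev_s\in\G_{s+1}$ and
\[
\P(\Ev_s\mid\G_s)=\pi\,\mathbf 1\{R_s\le y/2\}.
\]
We have $R_s\le Z_i(s)$. For $y_0$ large, Lemma~\ref{le:env} therefore shows that $\P(R_s\le y/2)\ge1/2$, and that at least $n/2-C\ell$ indices have $R_s\le y/2$, except with probability $Ce^{-\ell}$. The first fact gives $\P(\Ev_s)\ge\pi/2$. The second, with \eqref{chernoff}, gives $\#\Ev\ge n\pi/4-C\ell$, except with probability $Ce^{-\ell}$.
\end{proof}

\section{Proofs of Theorems~\ref{th:dist} and~\ref{th:finite} and Corollary~\ref{co:free}}\label{app:dist}

All the quantities involved are invariant under the maps $h_i$, so we take $Y_i=X_i+U_i$. Then
\[
\{X_i>2x\}\setminus\{|U_i|>x\}\subseteq\{Y_i>x\}\subseteq\{X_i>x/2\}\cup\{|U_i|>x/2\}.
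\]
As $\beta>\alpha$, Proposition~\ref{pr:corner}(i) and \eqref{error} give a constant $x_0$ such that
\begin{equation}\label{margin}
\{Y_i>x\}\preceq x^{-\alpha}\quad\text{and}\quad\{Y_i>x\}\succeq x^{-\alpha},\qquad x\ge x_0 .
\end{equation}

Let $c_1<1<c_2$ and $u\ge y>0$. Outside the event $W=\{\max(|U_i|,|U_j|)>c_1y/2\}$,
\begin{equation}\label{transfer}
\begin{aligned}
X_j>2c_2u,\ X_i\le c_1y/2\quad&\Longrightarrow\quad Y_j>c_2u,\ Y_i\le c_1y,\\
Y_j>c_1u,\ Y_i\le c_2y\quad&\Longrightarrow\quad X_j>c_1u/2,\ X_i\le2c_2y .
\end{aligned}
\end{equation}
Once $c_1$ and $c_2$ are fixed and $y$ exceeds a constant, we have $W\preceq y^{-\beta}$. Moreover, Proposition~\ref{pr:corner}(iii) then applies to the first event in \eqref{transfer}, and Proposition~\ref{pr:corner}(ii) to the last.

\begin{proof}[Proof of Theorem~\ref{th:dist}]
Let $p=\P(Y_j^*>x)$ and $p'=\P(aY_i^*>x)$, and put $u=p^{-1/\alpha}$ and $y=(p')^{-1/\alpha}\le u$. As $x\to\infty$, we have $x^2p\to1$, $x^2p'\to a^2$ and $y/u\to a^{-2/\alpha}$. Hence
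\[
x^2\P(M_{j,ai}>x)-a^2=u^\alpha\,\P(Y_j^*>x,\,aY_i^*\le x)+o(1),
\]
and the main term on the right is at most one.

The event $\{Y_j^*>x\}$ is an upper level set of $Y_j$ with probability $u^{-\alpha}$. By \eqref{margin}, for suitable constants $c_1,c_2$ and large $x$, it contains $\{Y_j>c_2u\}$ and is contained in $\{Y_j>c_1u\}$. The same holds for $\{aY_i^*>x\}$, with $Y_i$ and $y$. By \eqref{transfer} and Proposition~\ref{pr:corner},
\[
c\Big(\frac yu\Big)^{1/D}-Cu^\alpha y^{-\beta}
\le u^\alpha\P(Y_j^*>x,\,aY_i^*\le x)
\le CD\Big(\frac y{w_{ji}u}\Big)^{1/D}+Cu^\alpha y^{-\beta},
\]
where the upper bound is for $D<\infty$. As $x\to\infty$, $u^\alpha y^{-\beta}\to0$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Put $u=(n/k)^{1/\alpha}$ and $y=(n/k')^{1/\alpha}$. Then $nu^{-\alpha}=k$, $y/u=r$ and $y\ge C_0^{1/\alpha}$. We use at most $Cd^2$ bounds on counts, each at deterministic levels. With $\ell=C\log(d/\delta)$ and $C$ large enough, they hold simultaneously with probability at least $1-\delta$. We work on this event.

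By \eqref{margin},
\[
\#\{Y_j>c_1u\}\ge cc_1^{-\alpha}k-C\ell,\qquad \#\{Y_j>c_2u\}\le Cc_2^{-\alpha}k+C\ell .
\]
Choose $c_1$ small, $c_2$ large, and then $C_0$ large. The first count is then at least $k$ and the second at most $k$. The same argument applies to $Y_i$, $y$ and $k'$. However ties are broken, we obtain the following inclusions between sets of indices:
\[
\{Y_j>c_2u\}\subseteq T_j(k)\subseteq\{Y_j>c_1u\},\qquad
\{Y_i>c_2y\}\subseteq T_i(k')\subseteq\{Y_i>c_1y\}.
\]
Therefore
\[
\#\{Y_j>c_2u,\,Y_i\le c_1y\}\le k\hat\psi_{ji}(k,k')\le\#\{Y_j>c_1u,\,Y_i\le c_2y\}.
\]
By \eqref{transfer} and Proposition~\ref{pr:corner}, the left side is at least $ckr^{1/D}-C(\ell+ny^{-\beta})$. For $D<\infty$, the right side is at most $CkD(r/w_{ji})^{1/D}+C(\ell+ny^{-\beta})$. Since $y^{-\beta}=(k'/n)^{\beta/\alpha}$, division by $k$ gives \eqref{twosided}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:free}]
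Apply Theorem~\ref{th:finite} with $\delta=1/n$. Then $\varepsilon$ is bounded by a negative power of $n$, whereas $r=\lceil\log n\rceil^{-1/\alpha}$. Using also $\hat\psi_{ji}\le1$ when $D_{ji}=\infty$, we find that $\log\hat\psi_{ji}-D_{ji}^{-1}\log r$ is bounded by a constant with probability tending to one. Divide by $\log(k'/k)=-\alpha\log r$, which tends to infinity. The limit of $\hat e_{ji}$ is $1/\alpha$ for an edge and at most $1/(2\alpha)$ otherwise, which gives the last claim.
\end{proof}

\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

Constants may now depend on $m$ as well. For $\beta=\infty$ we read $\beta/(\beta-\alpha)$ as $1$.

\subsection{The upper bound}

Fix $q\le m$. We apply Theorem~\ref{th:finite} with $k=k_q$, $k'=k_q'$ and $\delta/m$ in place of $\delta$; its conditions are checked below. If $k\ge1$, then $\theta w^{q+1}/2\le r\le\theta w^{q+1}$. Write $b=r^{1/(q+1)}$, so that $b\ge\theta w/2$. The acceptance threshold at level $q$ is $c_0b/2$.

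If $D=D_{ji}\le q$, then $r\le w\le w_{ji}$, and so
\[
C_0D\Big(\frac r{w_{ji}}\Big)^{1/D}\le C_0m\Big(\frac rw\Big)^{1/q}
=C_0m\,b\Big(\frac r{w^{q+1}}\Big)^{1/\{q(q+1)\}}\le C_0m\,\theta^{1/\{m(m+1)\}}b .
\]
Fix $\theta$ so that the right side is at most $c_0b/4$. If $D>q$, then $c_0r^{1/D}\ge c_0b$. By \eqref{twosided}, exactly the pairs with $D_{ji}\le q$ are accepted at level $q$, provided that $C_0\varepsilon\le c_0b/4$. It is enough that each of the two terms of $\varepsilon$ be at most $c_0\theta w/(16C_0)$.

The second term is zero if $\beta=\infty$. Otherwise it equals
\[
r^{-\alpha}(k'/n)^{(\beta-\alpha)/\alpha}\le(2/\theta)^\alpha(\theta')^{(\beta-\alpha)/\alpha}\,w .
\]
Fix $\theta'\le1/C_0$ so small that the required bound holds. This also ensures $k'\le n/C_0$.

For the first term, note that $\kappa_q\beta/(\beta-\alpha)\le\lambda$. Once $nw^\lambda$ exceeds a constant, the arguments of both integer parts in Algorithm~\ref{alg} are at least one, and
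\[
kw\ge c\,n\,w^{\kappa_q+\alpha\kappa_q/(\beta-\alpha)}\ge c\,n\,w^{\lambda}.
\]
If $n\ge Cw^{-\lambda}\log(d/\delta)$ with $C$ large, then $\log(dm/\delta)/k$ obeys the required bound, and $k\ge C_0\log(dm/\delta)$. A union bound over $q$ completes the proof. \qed

\subsection{The lower bound}

We build two networks with different distances and couple them so that their records usually coincide. We then take independent copies, as in the methods of Le Cam and Assouad \citep[Chapter 2]{Tsy}.

\emph{The first network.} Take the chain $0\to1\to\dots\to m\to i$, in which only $0$ and $i$ are observed. All edge rates are $1$, all diagonal rates are $-3$, and $\bs X(0)=\bs0$. The hidden nodes have no input. The inputs $L_0$ and $L_i$ are independent compound Poisson processes with jumps in $(1,\infty)$ and L\'evy tail $x^{-\alpha}/K$ for $x\geq1$. Their mean is $\alpha/\{(\alpha-1)K\}\le1$, so (A1)--(A3) hold.

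For a function $g$, write $[g](t)=\int_{(0,t]}e^{-3(t-v)}g(t-v)\dd L_0(v)$. Then $X_l=[g_l]$ for $0\le l\le m$, where $g_l(\tau)=\tau^l/l!$.

\emph{The second network.} Let $T=2(m+1)w$, and take $w_0$ so small that $T\le1$. Put
\[
\varphi(\tau)=w\,g_m(\tau)\,(1-\tau/T)_+,\qquad G=[\varphi].
\]
Differentiation shows that, for $\tau\ne T$,
\[
\varphi'=w\,g_{m-1}-\vartheta g_m,\qquad
\vartheta(\tau)=\begin{cases}1/2,&\tau<T,\\ mw/\tau,&\tau\geq T.\end{cases}
\]
Note that $0\le\vartheta\le1/2$. Since $\varphi$ is Lipschitz and $\varphi(0)=0$, the process $G$ is absolutely continuous, with $G'=-3G+wX_{m-1}-[\vartheta g_m]$. Hence $\tilde X_i=X_i+G$ satisfies
\[
\mathrm d\tilde X_i=\{-3\tilde X_i+wX_{m-1}+\tilde B_{im}(t)X_m\}\dd t+\mathrm dL_i,\qquad
\tilde B_{im}=1-\frac{[\vartheta g_m]}{[g_m]}\in[\tfrac12,1],
\]
with $0/0=0$. So $(X_0,\dots,X_m,\tilde X_i)$ is a network with the additional edge $m-1\to i$, of rate $w$, and it satisfies (A1)--(A3). The distance from $0$ to $i$ is now $m$, with strength $w$. In the first network it is $m+1$.

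\emph{The coupling.} The variable $G(t_s)$ depends only on the increments of $L_0$ in $(t_s-T,t_s]$. It is therefore independent of $\F_{t_{s-1}}$. Moreover,
\[
0\le G(t_s)\le wT^m\{L_0(t_s)-L_0(t_s-T)\}.
\]
By Lemma~\ref{le:input},
\[
\P\{G(t_s)>x\}\le\rho x^{-\alpha}\quad\text{for }x\ge1,\qquad\text{where }\rho=Cw^{1+\alpha(m+1)} .
\]
Decrease $w_0$ so that $\rho\le1/2$, and put $y=\rho^{-1/(\beta-\alpha)}\ge1$.

Let the $h_l$ be identity maps. Observe the second network without error. Observe the first with $U_0=0$ and
\[
U_i(s)=G(t_s)\mathbf 1\{G(t_s)\le y\}.
\]
Then (A4) holds, because $U_i(s)\le y$ and $\rho x^{-\alpha}\le x^{-\beta}$ for $1<x<y$. The two records coincide unless $G(t_s)>y$ for some $s$. These events are independent, and each has probability at most
\[
\pi=\rho y^{-\alpha}=\rho^{\beta/(\beta-\alpha)}\le\min(1/2,\,Cw^\lambda).
\]
Let $f$ and $\tilde f$ be the densities of the two records with respect to a common measure. The coupling inequality gives
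\[
\int\min(f,\tilde f)\ge(1-\pi)^n\ge e^{-2n\pi}.
\]

\emph{Independent copies.} Take $N=\lfloor d/2\rfloor\ge d/3$ independent components, each of which is one of the two networks. If $d$ is odd, add an isolated observed node. All $2^N$ models lie in $\mathcal P(d,m,w)$, and their truncated distances are distinct. Under the uniform prior, the probability that an estimator identifies the model is at most
\[
\Big\{\frac12\int\max(f,\tilde f)\Big\}^N=\Big\{1-\frac12\int\min(f,\tilde f)\Big\}^N\le\exp\Big(-\frac N2e^{-2n\pi}\Big).
\]
If this is at least $1-\delta$, then $Ne^{-2n\pi}/2\le-\log(1-\delta)\le2\delta$. Since $d/\delta\ge20$, it follows that
\[
n\ge\frac1{2\pi}\log\frac d{12\delta}\ge c\,w^{-\lambda}\log\frac d\delta .
\]
This is the lower bound. \qed

\section{Proof of Theorem~\ref{th:signed}}\label{app:signed}

Here constants may depend on the network, but not on $r$ or $u$, and $\|\cdot\|$ is the maximum norm. We take $r$ small and $u\geq1/r$, and put
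\[
S=\Big\{\bs x:\ |x_j|>u,\ |x_i|\le ru,\ \max_{l\ne i,j}|x_l|\le r^{1/4}u\Big\}.
\]
By stationarity and (A2), $\P(\|\bs X\|>x)\le Cx^{-\alpha}$ for all $x>0$.

\emph{Lower bounds.} Formula \eqref{voc} still holds. As $B$ is bounded, the Peano--Baker series gives $\tau_0\in(0,1]$ such that, for $0\le t-v\le\tau\le\tau_0$,
\[
\|\Phi(t,v)\|\le2,\qquad\Phi_{jj}(t,v)\ge\tfrac12,\qquad|\Phi_{lj}(t,v)|\le C\tau\quad(l\ne j).
\]
If $j\to i$ is not an edge, the first-order term of $\Phi_{ij}$ vanishes, and $|\Phi_{ij}(t,v)|\le C\tau^2$.

Mark the jumps $z\bs e_j$ with $4u<z\le4\Lambda u$. By \eqref{marked}, exactly one marked jump occurs in $(1-\tau,1]$ with probability at least $c\tau u^{-\alpha}$. On that event, $\bs X(1)$ is the sum of $z\Phi(1,v)\bs e_j$, where $v$ is the time of the jump, and a remainder of norm at most
\[
R=2\|\bs X(1-\tau)\|+2\sum_l\{L'_l(1)-L'_l(1-\tau)\}.
\]
Here $\bs L'$ is $\bs L$ with the marked jumps removed. The variable $R$ is independent of the marked jumps in the window, and it is bounded in probability as $u\to\infty$. So for large $u$ the event that there is exactly one such jump and $R\le ru/2$ has probability at least $c\tau u^{-\alpha}$. On this event $|X_j(1)|>u$.

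Taking $\tau=\tau_0$ shows that $cu^{-\alpha}\le\P(|X_j|>u)\le Cu^{-\alpha}$ for large $u$. If $j\to i$ is not an edge, take instead $\tau=c'r^{1/2}$ with $c'$ small. On the same event,
\[
|X_i(1)|\le C\tau^2u+ru/2\le ru,\qquad |X_l(1)|\le C\tau u+ru/2\le r^{1/4}u\quad(l\ne i,j).
\]
Thus $\bs X(1)\in S$, and $Q_{ji}(r)\ge cr^{1/2}$.

\emph{Upper bound.} Suppose that $j\to i$, and let $\varsigma\in\{-1,1\}$ be the sign of $B_{ij}$. Choose three smooth functions as follows.
\begin{itemize}
\item $\zeta$ is bounded and non-decreasing, with $\zeta'=1$ on $[-1,1]$ and $\zeta'=0$ outside $[-2,2]$.
\item $\chi_0$ is odd and non-decreasing, with $\chi_0=0$ on $[0,1/2]$ and $\chi_0=1$ on $[1,\infty)$.
\item $\chi_1$ takes values in $[0,1]$, with $\chi_1=1$ on $[-1,1]$ and $\chi_1=0$ outside $[-2,2]$.
\end{itemize}
Put
\[
\chi(\bs x)=\varsigma\,\chi_0\Big(\frac{x_j}u\Big)\prod_{l\ne i,j}\chi_1\Big(\frac{x_l}{r^{1/4}u}\Big),\qquad
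\phi(\bs x)=\zeta\Big(\frac{x_i}{ru}\Big)\chi(\bs x).
\]
Since $ru\ge1$, both $\phi$ and its gradient are bounded by $C$. The process $\bs X$ has finite variation, and $\E\phi\{\bs X(1)\}=\E\phi\{\bs X(0)\}$. Let $\bs\mu$ be the drift of $\bs L$. The change-of-variables and compensation formulas give
\begin{equation}\label{balance}
\E\int_0^1\Big[\nabla\phi(\bs X)^\top\{B(t)\bs X+\bs\mu\}+\int\{\phi(\bs X+\bs z)-\phi(\bs X)\}\,\Pi(\mathrm d\bs z)\Big]\dd t=0,
\end{equation}
where $\bs X=\bs X(t)$. All terms are integrable because $\alpha>1$. We split the integrand into three parts.

The first part is $(ru)^{-1}\zeta'\{X_i/(ru)\}\chi(\bs X)(B\bs X)_i$. Where it is non-zero, $|X_j|\ge u/2$ and all other components have modulus at most $2r^{1/4}u$. For small $r$, the quantity $(B\bs X)_i$ then has the sign of $\varsigma X_j$ and modulus at least $wu/4$. So the first part is non-negative, and it is at least $w/(4r)$ when $\bs X\in S$.

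The second part is $\zeta\{X_i/(ru)\}\nabla\chi(\bs X)^\top B\bs X$. Its modulus is at most
\[
C(r^{1/4}u)^{-1}\|\bs X\|\,\mathbf 1\{\|\bs X\|\ge u/2\},
\]
whose mean is at most $Cr^{-1/4}u^{-\alpha}$.

The third part consists of the terms in $\bs\mu$ and $\Pi$. As $\phi(\bs x)=0$ for $|x_j|\le u/2$, we have $|\nabla\phi(\bs x)^\top\bs\mu|\le C\,\mathbf 1\{\|\bs x\|\ge u/2\}$ and
\[
|\phi(\bs x+\bs z)-\phi(\bs x)|\le C\min(1,\|\bs z\|)\big(\mathbf 1\{\|\bs x\|>u/4\}+\mathbf 1\{\|\bs z\|>u/4\}\big).
\]
By (A2), the mean modulus of the third part is at most $Cu^{-\alpha}$.

Inserting the three bounds into \eqref{balance} gives
\[
\frac w{4r}\,\P(\bs X\in S)\le Cr^{-1/4}u^{-\alpha}.
\]
Since $\P(|X_j|>u)\ge cu^{-\alpha}$ for large $u$, we conclude that $Q_{ji}(r)\le Cr^{3/4}$. \qed

\end{document}
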